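\documentclass[aps,pra,onecolumn,notitlepage,nofootinbib,10pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\rE}{\mathbb{E}}
\newcommand{\rP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\CF}{C_{\mathrm F}}
\newcommand{\Cr}{C_{\mathrm r}}
\newcommand{\Rc}{R_{\mathrm c}}
\def\<{\langle}
\def\>{\rangle}

\begin{document}

\title{Random number extraction against collective measurements with a public hash function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study random number extraction from a classical-quantum state when the eavesdropper first learns the hash function and then performs an arbitrary collective measurement, the leakage being evaluated on her outcome.
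We prove a leftover hash lemma for this non-composable criterion. Once the output length reaches the conditional min-entropy, advance knowledge of a uniformly random hash function raises the expected leakage by at most a polylogarithmic factor.
We then determine the optimal security exponent, over all hash functions, at rates above an explicit threshold.
The exponent comes from a single-letter formula for the regularized R\'enyi coherence of formation of Hayashi and Zhu at entropic orders above one. At these orders, their quantity is not additive on tensor powers of any coherent state of full rank.
For the same states we determine the second-order extraction rate. Collective measurements leave the first two orders unchanged, but strictly lower the exponent at rates just below the coherence of formation.
Finally, for partially dephased maximally coherent qubits, linear hash functions cannot exceed the relative entropy of coherence.
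\end{abstract}

\maketitle

In a quantum random number generator, the user (Alice) measures many copies of a state $\rho_A$ in the computational basis and compresses the outcomes with a hash function. The eavesdropper (Eve) holds a purification.
Under the composable security criterion \cite{Renner}, the optimal rate is the relative entropy of coherence $\Cr(\rho_A)$ \cite{HZ}. Much finer information is available for this criterion, including the second-order rate \cite{TH,HFW}, the exact security exponent at high rates \cite{LYH}, and sharp bounds in trace distance \cite{RT,RC,CGLQ}.

Hayashi and Zhu \cite{HZ} showed that the rate rises to the coherence of formation $\CF(\rho_A)$ when Eve is restricted in two ways: she must apply one and the same measurement to each copy, and she must do so before seeing the hash function.
In their Appendix~C they asked whether the first restriction is needed, and observed that it could be dropped if a certain R\'enyi coherence of formation were additive.
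Without either restriction, one arrives at security in terms of accessible information. This notion is not composable \cite{KRBM}. It is the relevant one when Eve's quantum memory expires before the random numbers are used, and it underlies information locking \cite{Lock,Guha,Winter}.
To our knowledge, neither an exact exponent nor a second-order rate has been established for it with noncommuting side information. Appendix~\ref{A-rel} discusses earlier work and the origin of our tools.

In this paper we remove both restrictions and determine what this costs Alice.
For a uniformly random hash function with a long enough output, the second restriction is almost irrelevant, whereas for linear hash functions it is essential.
The first restriction matters at the level of large deviations, because the additivity considered in \cite{HZ} is false.
All spaces are finite dimensional, and entropies are in nats.

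We work with a general classical-quantum (C-Q) state
\begin{equation}
\rho_{XE}=\sum_{x\in\cX}|x\>\<x|\otimes\rho_x,\qquad \rho_E=\sum_x\rho_x ,
\end{equation}
where $N:=|\cX|\ge2$ and $d_E:=\dim\cH_E$. By restricting to its support, we assume $\rho_E>0$.
The C-Q state \emph{generated by} $\rho_A$ has $\rho_x=\<x|\tilde\rho|x\>$, where $\tilde\rho$ purifies $\rho_A$.
Incoherent unitaries permute the basis up to phases, so an incoherent strategy in the sense of \cite{HZ} amounts to applying a possibly random function to the measurement outcomes.

Let $\sM=\{M_j\}$ be a POVM on $\cH_E$ with finitely many nonzero elements. Eve's outcome $J$ equals $j$ with probability $w_j=\tr\rho_EM_j$, and her posterior is then $p_j(x)=\tr(\rho_xM_j)/w_j$.
For $f:\cX\to\{1,\dots,K\}$, let $q_j$ be the image of $p_j$ under $f$, and let $u$ be the uniform distribution on $\{1,\dots,K\}$. Writing $S(\cdot\|\cdot)$ for the relative entropy, we define
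\begin{equation}
I'(f,\sM):=\sum_jw_jS(q_j\|u)=\ln K-H(f(X)|J),\qquad
d_1(f,\sM):=\sum_jw_j\|q_j-u\|_1 .
\end{equation}
Our security measures are $I'_\acc(f):=\sup_\sM I'(f,\sM)$ and $d_\acc(f):=\sup_\sM d_1(f,\sM)$. Thus the measurement may depend on $f$, and Alice has no secret seed.

Two quantities control these measures. The first is
\begin{equation}
\Gamma_K(\sM):=\sum_jw_j\sum_xp_j(x)\min\{1,Kp_j(x)\},\qquad \Gamma_K:=\sup_\sM\Gamma_K(\sM).
\end{equation}
The second is Eve's optimal probability $g=e^{-H_{\min}}$ of guessing $X$. It is multiplicative under tensor products and satisfies \cite{KRS}
\begin{equation}\label{guess}
g=\min\{\tr Y:\ Y\ge\rho_x\text{ for all }x\}.
\end{equation}

\begin{theorem}\label{T1}
Let $K\ge2$, and let $F$ be uniformly distributed over all functions $\cX\to\{1,\dots,K\}$.
For every C-Q state there is a number $\kappa_F$, depending only on $F$ and the state, such that
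\begin{align}
I'(F,\sM)&\le\kappa_F\,[\Gamma_K(\sM)+g],\label{T1a}\\
\tfrac12d_1(F,\sM)&\le\Gamma_{K'}(\sM)+\sqrt{\kappa_F\,(g+K/K')}\label{T1b}
\end{align}
hold simultaneously for all POVMs $\sM$ and all $K'>0$, and $\rE_F\kappa_F\le c_0\ln^5(Nd_EK)$. Here $c_0$ is an absolute constant.
\end{theorem}

The point of Theorem~\ref{T1} is that $d_E$ enters only through its logarithm. A direct net argument over Eve's POVM elements would cost a power of $d_E$.
The proof in Appendix~\ref{A-T1} avoids nets. It splits each posterior into layers of comparable probabilities, and represents each layer exactly by a measurement on several copies of one quantum state.

\begin{corollary}\label{C1}
In the setting of Theorem~\ref{T1}, if $\ln K\ge H_{\min}$, then
\begin{equation}\label{swap}
\frac{\Gamma_K}{12}\le\sup_\sM\rE_FI'(F,\sM)\le\rE_F\sup_\sM I'(F,\sM)\le5c_0\ln^5(Nd_EK)\,\Gamma_K .
\end{equation}
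\end{corollary}
\begin{proof}
The first inequality follows from Lemma~\ref{L-cl} in Appendix~\ref{A-cl}, and the second is trivial.
For an optimal guessing measurement $\sM_*$, the numbers $g_j=\max_xp_j(x)$ satisfy $\sum_jw_jg_j=g$.
The outcomes with $g_j\ge g/2$ contribute at least $g/2$ to this sum, and they have $Kg_j\ge1/2$. Hence
\begin{equation}\label{g4}
g\le4\Gamma_K(\sM_*),
\end{equation}
and \eqref{T1a} gives the last inequality.
\end{proof}

The assumption on $K$ cannot be dropped: Appendix~\ref{A-ex} gives states with arbitrarily small $g$ for which $K=2$, $\Gamma_2\le4g^2$, and $\rE_FI'_\acc(F)\ge g/6$.

To evaluate $\Gamma_K$ on many copies, we introduce for $\alpha>1$
\begin{equation}
Q_\alpha(\sM):=\sum_jw_j\|p_j\|_\alpha^\alpha,\qquad
H^\acc_\alpha:=\frac1{1-\alpha}\ln\sup_\sM Q_\alpha(\sM),
\end{equation}
and put $H^\acc_1:=\inf_\sM H(X|J)$.
For the state generated by $\rho_A$, we have $H_1^\acc=\CF(\rho_A)$, and $H^\acc_\alpha$ is the R\'enyi coherence of formation, denoted by $C_{\mathrm F,1/\alpha}(\rho_A)$ in \cite{HZ}.
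Let $\mathcal D_\alpha$ be the convex set of Hermitian operators $\Lambda$ such that
\begin{equation}
\Big(\sum_x\<\phi|\rho_x|\phi\>^\alpha\Big)^{1/\alpha}\le\<\phi|\Lambda|\phi\>\quad\text{for all }\phi\in\cH_E .
\end{equation}
Using the sandwiched R\'enyi relative entropy \cite{MDSFT,WWY}, we define
\begin{equation}\label{Hhat}
\hat H_\alpha:=-\min_{\Lambda\in\mathcal D_\alpha}\underline S_\alpha(\Lambda\|\rho_E),\qquad
\underline S_\alpha(\Lambda\|\sigma):=\frac1{\alpha-1}\ln\tr\big(\sigma^{\frac{1-\alpha}{2\alpha}}\Lambda\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha .
\end{equation}
Minimizing the trace in \eqref{Hhat} is a convex problem on a single copy of $\cH_E$.

\begin{theorem}\label{T2}
For every C-Q state, every $\alpha>1$, and every $n\ge1$,
\begin{equation}\label{T2a}
n\hat H_\alpha\le H^\acc_\alpha(\rho_{XE}^{\otimes n})\le n\hat H_\alpha+\frac{\alpha}{\alpha-1}\ln(2+2n\log_2N).
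\end{equation}
In addition, $\hat H_\alpha\le H_1^\acc$ and $\lim_{\alpha\downarrow1}\hat H_\alpha=H^\acc_1$.
If the C-Q state is generated by a coherent state of full rank, then $\hat H_\alpha<H^\acc_\alpha$ for every $\alpha>1$.
\end{theorem}

The proof is in Appendix~\ref{A-T2}. By the last statement, the additivity relation \cite[Eq.~(C4)]{HZ} fails on tensor powers of every coherent state of full rank. For example, the dephased qubit
\begin{equation}\label{qubit}
\rho_A=\frac12\begin{pmatrix}1&c\\c&1\end{pmatrix},\qquad0<c<1,
\end{equation}
satisfies (see Appendix~\ref{A-ex})
\begin{equation}\label{closed}
e^{-\hat H_2}=\frac{1+\sqrt{9-8c^2}}4>1-\frac{c^2}2=e^{-H_2^\acc}.
\end{equation}

We can now state the security exponent. Put $\zeta(s):=s\hat H_{1+s}$ and $\zeta(0):=0$.
Each $-\ln Q_{1+s}(\sM)$ is concave in $s$ and lies between $0$ and $s$ times the logarithm of the alphabet size. So $\zeta$ is concave and continuous on $[0,\infty)$ by \eqref{T2a}.
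Let $\Rc$ be its right derivative at $s=1$, and let
\begin{equation}
\cE(R):=\max_{s\in[0,1]}[\zeta(s)-sR].
\end{equation}
By Theorem~\ref{T2}, $\cE(R)>0$ exactly when $R<H_1^\acc$.

\begin{theorem}\label{T3}
Consider $n$ copies of any C-Q state and hash functions with $\lceil e^{nR}\rceil$ outputs, where $R>0$ and $R\ge H_{\min}$. A uniformly random function $F_n$ satisfies
\begin{equation}\label{T3a}
\lim_{n\to\infty}\frac{-1}n\ln\rE_{F_n}I'_\acc(F_n)=\cE(R).
\end{equation}
If moreover $R>\Rc$, then no hash function has a larger exponent:
\begin{equation}\label{T3b}
\lim_{n\to\infty}\frac{-1}n\ln\min_{f_n}I'_\acc(f_n)=\cE(R).
\end{equation}
All the conditions on $R$ hold when $R>\hat H_2$.
\end{theorem}

The proof is in Appendix~\ref{A-T3}.
For a coherent state of full rank, the interval $(\hat H_2,\CF)$ is nonempty by Theorem~\ref{T2}.
For the qubit \eqref{qubit} with $c^2=1/2$, we have $\hat H_2\approx0.212$, $\Cr\approx0.277$, and $\CF\approx0.416$. There, \eqref{T3b} covers all rates between $\Cr$ and $\CF$, at which composable security is impossible.

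It is instructive to restrict Eve to product measurements, still chosen with knowledge of $F_n$.
Since $Q_\alpha$ is multiplicative on such measurements and $\Gamma_K(\sM)\le K^sQ_{1+s}(\sM)$ for $s\in[0,1]$, Eqs.~\eqref{T1a} and \eqref{g4} give an exponent of at least $\max_{s\in[0,1]}s(H^\acc_{1+s}-R)$ for $R\ge H_{\min}$.
For a coherent state of full rank and $H_{\min}\le R<\CF$, this exceeds $\cE(R)$ by Theorem~\ref{T2}. So collective measurements make the leakage exponentially larger.

At fixed error, this advantage disappears up to second order.
Let $K^*(n,\varepsilon)$ be the largest $K$ for which some $f:\cX^n\to\{1,\dots,K\}$ satisfies $\frac12d_\acc(f)\le\varepsilon$. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{T4}
Let $\rho_A$ be coherent and of full rank, and let $0<\varepsilon<1$. Then
\begin{equation}
\ln K^*(n,\varepsilon)=n\CF(\rho_A)+\sqrt{nV}\,\Phi^{-1}(\varepsilon)+o(\sqrt n).
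\end{equation}
Here $V$ is the variance of $-\ln p_J(X)$ for a rank-one single-copy POVM attaining $\CF(\rho_A)$. It is positive and takes the same value for all such POVMs.
\end{theorem}

In the proof, given in Appendix~\ref{A-T4}, the upper bound uses only a single-copy measurement that is repeated and does not depend on $f$. Hence the restricted eavesdropper of \cite{HZ} is already optimal to this order.

The protocol of \cite{HZ} works with any universal$_2$ family, and in particular with random linear maps. The following theorem, proved in Appendix~\ref{A-T5}, shows that such families do not suffice here.

\begin{theorem}\label{T5}
Let $\rho_A$ be the qubit state \eqref{qubit}. Every sequence of affine maps $f_n:\mathbb F_2^n\to\mathbb F_2^{k_n}$ with $\liminf_n(k_n\ln2)/n>\Cr(\rho_A)$ satisfies $\liminf_nd_\acc(f_n)\ge1/3$.
\end{theorem}

Linear maps achieve every rate below $\Cr$, and $\Cr<\CF$ for these states \cite{HZ}. So their optimal rate is exactly $\Cr$, while general functions reach $\CF$. In particular, Theorem~\ref{T1} is false for general universal$_2$ families.

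{\it Conclusion:\quad}
We determined the optimal high-rate security exponent of any C-Q state under the accessible-information criterion, and the second-order rate for coherent states of full rank.
The gain of $\CF$ over $\Cr$ thus requires only that Eve measures. She may do so collectively and with full knowledge of the hash function.
We have not determined the optimal exponent below $\max\{H_{\min},\Rc\}$ or the second-order rate of singular states. Our hash functions are not efficient, and Theorem~\ref{T5} shows that efficient replacements must in general be nonlinear.

\appendix

\section{Hashing a classical distribution}\label{A-cl}

The following converse bounds are of a familiar kind \cite{WH,HT}. We prove them in the form that we need. Write
\begin{equation}\label{terms}
S(q\|u)=\frac1K\sum_k\varphi(Kq(k)-1),\qquad\varphi(z):=(1+z)\ln(1+z)-z\ge0 .
\end{equation}

\begin{lemma}\label{L-cl}
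Let $p$ be a distribution on $\cX$, let $K\ge2$, and let $q$ be the image of $p$ under $f$. For every $f$ and every $\lambda>0$,
\begin{equation}\label{cl1}
S(q\|u)\ge\tfrac38\,p\{x:Kp(x)\ge4\},\qquad
\tfrac12\|q-u\|_1\ge p\{x:Kp(x)\ge\lambda\}-1/\lambda .
\end{equation}
For a uniformly random function $F$,
\begin{equation}\label{cl2}
\rE_FS(q\|u)\ge\tfrac1{12}\sum_xp(x)\min\{1,Kp(x)\}.
\end{equation}
\end{lemma}
\begin{proof}
An output with $Kq(k)\ge4$ contributes at least $(\ln4-1)q(k)\ge\frac38q(k)$ to \eqref{terms}. This gives the first bound.
The second holds because the set $\{x:Kp(x)\ge\lambda\}$ has an image of size at most $K/\lambda$.

For \eqref{cl2}, let $Z=\sum_{x:Kp(x)<4}p(x)(K1_{F(x)=1}-1)$.
By symmetry and Jensen's inequality, $\rE S(q\|u)\ge\rE\varphi(Z)$.
We have $v:=\rE Z^2=(K-1)\sum_{x:Kp(x)<4}p(x)^2$ and $\rE Z^3\le4v$.
The standard bound $\varphi(z)\ge z^2/(2+2z/3)$ for $z\ge-1$ and the Cauchy--Schwarz inequality give
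\[
\rE\varphi(Z)\ge\frac{v^2}{2v+\frac23\rE Z^3}\ge\frac{3v}{14}\ge\frac{3K}{28}\sum_{x:Kp(x)<4}p(x)^2 ,
\]
the case $v=0$ being trivial. Together with the first bound and $\frac83+\frac{28}3=12$, this proves \eqref{cl2}.
\end{proof}

\section{Proof of Theorem~\ref{T1}}\label{A-T1}

Let $r=\lfloor\log_2N\rfloor+1\ge2$ and $\mathcal M=\{1,2,4,\dots,2^{r-1}\}$. Note that $2^r>N$.
Let $Y$ attain \eqref{guess}. Then $Y\ge\rho_E/N>0$, and $T_x:=Y^{-1/2}\rho_xY^{-1/2}$ satisfies $0\le T_x\le I$.

\emph{Step 1: operators on several copies.}
For $m\in\mathcal M$, perform the test $\{T_x,I-T_x\}$ on each factor of $\cH_E^{\otimes2m}$.
Let $C_{x,m}$ be the POVM element for the event that $T_x$ occurs exactly once among the first $m$ factors and at least once among the last $m$.
Then $0\le C_{x,m}\le I$, and every state $\omega$ satisfies
\begin{equation}\label{hm}
\tr\omega^{\otimes2m}C_{x,m}=m\,h_m(\tr\omega T_x),\qquad h_m(a):=a(1-a)^{m-1}-a(1-a)^{2m-1}.
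\end{equation}

\emph{Step 2: a bound that does not involve Eve's measurement.}
For a nonempty set $\cS\subset\{1,\dots,K\}$, put $u_\cS=|\cS|/K$. For $m\in\mathcal M$ and real $\theta$ with $1/|\theta|\in\mathcal M$, let
\begin{equation}
Z_{m,\cS,\theta}:=\sum_x\big[\theta(1_{F(x)\in\cS}-u_\cS)-\theta^2u_\cS\big]C_{x,m}.
\end{equation}
Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\rE\exp[t\theta(1_{F(x)\in\cS}-u_\cS)]\le\exp(t\theta^2u_\cS)$ for $t\in[0,1]$.
Applying this to the eigenvalues $t$ of $C_{x,m}$ shows that the exponential of each summand has expectation at most $I$.
The summands are independent. Removing them one at a time with the Golden--Thompson inequality, as in \cite{AW}, gives $\rE\tr e^{Z_{m,\cS,\theta}}\le d_E^{2m}$.
Since $\sum_{\cS\ne\emptyset}(2K)^{-|\cS|}\le e^{1/2}-1$, the random variable
\begin{equation}
\Xi:=\frac1{2r^2}\sum_{m,\cS,\theta}(2K)^{-|\cS|}d_E^{-2m}\tr e^{Z_{m,\cS,\theta}}
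\end{equation}
has $\rE\,\Xi\le1$. Define
\begin{equation}
b:=2\ln d_E+\ln(4Kr^2)+\ln(1+\Xi)\ge2,\qquad\kappa_F:=144\,b\,r^2\ln^2(eK).
\end{equation}
Then $\rE b\le2\ln d_E+\ln(8Kr^2)$, which gives the stated bound on $\rE\kappa_F$. Bounding each term of $\Xi$ by $\Xi$, we obtain
\begin{equation}\label{Zb}
Z_{m,\cS,\theta}\le b\,(m+|\cS|)\,I\quad\text{for all }m,\cS,\theta .
\end{equation}
The rest of the proof is deterministic.

\emph{Step 3: layers of a posterior.}
Fix a nonzero POVM element $M$, with posterior $p$ and hashed posterior $q$. Put
\[
\eta=\frac{\tr YM}{\tr\rho_EM},\qquad\omega=\frac{Y^{1/2}MY^{1/2}}{\tr YM},\qquad a_x=\tr\omega T_x\in[0,1].
\]
Then $p(x)=\eta a_x$, so $\eta\ge1/N$. For every POVM, the average of $\eta$ is
\begin{equation}\label{etaavg}
\textstyle\sum_jw_j\eta_j=\tr Y=g .
\end{equation}
Define the layers $p^{(m)}(x)=\eta h_m(a_x)$, with masses $\mu_m=\sum_xp^{(m)}(x)\le1$.
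The sum over $m\in\mathcal M$ telescopes. What remains of $p$ is $\eta a_x(1-a_x)^{2^r-1}\le\eta2^{-r}$ at each $x$, so the remainder has mass at most $\eta$.
Fix $\cS$ and let
\[
\delta_m:=\Big|\sum_x(1_{F(x)\in\cS}-u_\cS)\,p^{(m)}(x)\Big|\le\mu_m,\qquad v_m:=b\eta\,(1+|\cS|/m).
\]
Then
\begin{equation}\label{sumdelta}
\textstyle|q(\cS)-u_\cS|\le\eta+\sum_{m\in\mathcal M}\delta_m .
\end{equation}
Evaluating \eqref{Zb} in the state $\omega^{\otimes2m}$, for both signs of $\theta$, gives $\delta_m\le|\theta|u_\cS\mu_m+v_m/|\theta|$.
If $v_m>u_\cS\mu_m$, we take $|\theta|=1$ and obtain $\delta_m\le2v_m$.
Otherwise $\theta_*=\sqrt{v_m/(u_\cS\mu_m)}$ lies in $[2^{1-r},1]$, because $v_m\ge2/N$. We then take $|\theta|\in[\theta_*,2\theta_*]$ and obtain $\delta_m\le3\sqrt{u_\cS\mu_mv_m}$.
Since also $\delta_m\le\mu_m$, in either case
\begin{equation}\label{two}
\delta_m\le3\sqrt{u_\cS v_m}+2v_m\qquad\text{and}\qquad\delta_m\le3\sqrt{\mu_mv_m}.
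\end{equation}

\emph{Step 4: proof of \eqref{T1b}.}
If there are layers with $m<\eta K'/2$, let $m_1$ be the last one. Their total mass is
\[
\sum_xp(x)\big[1-(1-a_x)^{2m_1-1}\big]\le\sum_xp(x)\min\{1,K'p(x)\}.
\]
Every other layer has $v_m\le2b(\eta+K/K')$. By \eqref{sumdelta} and \eqref{two},
\[
\tfrac12\|q-u\|_1\le\sum_xp(x)\min\{1,K'p(x)\}+3r\sqrt{2b(\eta+K/K')}+\eta .
\]
Averaging over the outcomes with \eqref{etaavg}, Jensen's inequality, and $g\le\sqrt g$ yields \eqref{T1b}.

\emph{Step 5: proof of \eqref{T1a}.}
Let $\gamma=\sum_xp(x)\min\{1,Kp(x)\}$ and $W_0=2b(\eta+\gamma)$. We claim that
\begin{equation}\label{claim}
\delta_m\le3\sqrt{u_\cS W_0}+2W_0 .
\end{equation}
For $m\ge|\cS|$ we have $v_m\le W_0$, and the first bound in \eqref{two} applies.
For $m<|\cS|$, put $\lambda=K\eta/m$, so that $v_m\le2bu_\cS\lambda$.
Since $h_m(a)\le a\min\{1,ma\}$ and $ma_x=Kp(x)/\lambda$, we have $\min\{1,\lambda\}\mu_m\le\gamma$.
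If $\lambda\ge1$, then $\delta_m\le\mu_m\le\gamma$. If $\lambda<1$, the second bound in \eqref{two} gives $\delta_m\le3\sqrt{2bu_\cS\gamma}$. This proves \eqref{claim}.
With $W=9r^2W_0$, Eq.~\eqref{sumdelta} now gives
\begin{equation}\label{allS}
|q(\cS)-u_\cS|\le\sqrt{u_\cS W}+W\quad\text{for every }\cS .
\end{equation}

Let $\Delta_k=q(k)-1/K$. The $k$th term of \eqref{terms} is at most $K\Delta_k^2$, and also at most $|\Delta_k|\ln(eK)$.
Order the $\Delta_k$ of a given sign by decreasing modulus, and apply \eqref{allS} to the first $i$ of them. The $i$th modulus is then at most $2\max\{\sqrt{W/(iK)},W/i\}$, so its term is at most $4W\ln(eK)/i$.
Summing over $i$ and both signs, we obtain
\[
S(q\|u)\le8W\ln^2(eK)=\kappa_F(\gamma+\eta).
\]
Averaging with \eqref{etaavg} proves \eqref{T1a}.\hfill$\Box$

\section{Proof of Theorem~\ref{T2}}\label{A-T2}

The operators $\Pi_x=\rho_E^{-1/2}\rho_x\rho_E^{-1/2}$ form a POVM. For $\omega\ge0$, put $a(\omega)=(\tr\omega\Pi_x)_x$, and abbreviate $a(|\psi\>\<\psi|)$ as $a(\psi)$.
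Through $w_j\omega_j=\rho_E^{1/2}M_j\rho_E^{1/2}$, Eve's POVMs correspond to the decompositions $\rho_E=\sum_jw_j\omega_j$ into states, and $p_j=a(\omega_j)$.

Call a Hermitian operator $L$ \emph{admissible} if $\|a(\psi)\|_\alpha\le\<\psi|L|\psi\>$ for all $\psi$. Then $L>0$, and $\|a(\omega)\|_\alpha\le\tr\omega L$ for all $\omega\ge0$ by the triangle inequality.
Substituting $\Lambda=\rho_E^{1/2}L\rho_E^{1/2}$ in \eqref{Hhat} gives
\begin{equation}\label{Qhat}
\hat Q:=e^{(1-\alpha)\hat H_\alpha}=\min_{L\text{ admissible}}\tr\big(\rho_E^{\frac1{2\alpha}}L\rho_E^{\frac1{2\alpha}}\big)^\alpha .
\end{equation}
Let $Q=\sup_\sM Q_\alpha(\sM)$, and let $Q_n$ and $\hat Q_n$ be the corresponding quantities for $n$ copies. We use three known facts.

(i) If $\vartheta$ is a continuous function on states and $\tau>0$ is a state, then
\begin{equation}\label{dual}
\max\Big\{\sum_jw_j\vartheta(\omega_j):\sum_jw_j\omega_j=\tau\Big\}=\min\{\tr\tau G:\ \tr\omega G\ge\vartheta(\omega)\text{ for all states }\omega\}.
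\end{equation}
Indeed, the maximum exists by Carath\'eodory's theorem and is concave in $\tau$, so it has a supporting hyperplane at the interior point $\tau$. For convex $\vartheta$, the $\omega_j$ can be taken pure.

(ii) For $\Lambda,\sigma>0$ and $1<\alpha<\infty$,
\[
\sup_\sM\sum_j(\tr\Lambda M_j)^\alpha(\tr\sigma M_j)^{1-\alpha}\le e^{(\alpha-1)\underline S_\alpha(\Lambda\|\sigma)},
\]
with equality if and only if $\Lambda$ and $\sigma$ commute \cite[Theorem~6]{BFT}.

(iii) The trace in \eqref{Qhat} is at most $\tr\rho_EL^\alpha$, by the Araki--Lieb--Thirring inequality.

\begin{lemma}\label{L-mult}
Tensor products of admissible operators are admissible, and $\hat Q_n=\hat Q^n$.
\end{lemma}
\begin{proof}
Let $1/\alpha+1/\alpha'=1$. By duality of norms, $L$ is admissible if and only if $\sum_xc_x\Pi_x\le\|c\|_{\alpha'}L$ for all nonnegative vectors $c$.
If $L'$ is admissible for a second POVM $\{\Pi'_y\}$, then
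\[
\sum_{x,y}c_{xy}\Pi_x\otimes\Pi'_y\le\sum_x\|c_{x\cdot}\|_{\alpha'}\,\Pi_x\otimes L'\le\|c\|_{\alpha'}\,L\otimes L'.
\]
This proves the first claim, and hence $\hat Q_n\le\hat Q^n$.

Let $L_*$ attain \eqref{Qhat}, and put $B=\rho_E^{1/2\alpha}L_*\rho_E^{1/2\alpha}$ and $\Omega=\rho_E^{1/2\alpha}B^{\alpha-1}\rho_E^{1/2\alpha}>0$.
The gradient of the objective at $L_*$ is $\alpha\Omega$. So $L_*$ also minimizes $\tr\Omega L$ over admissible $L$, and the minimum is $\tr B^\alpha=\hat Q$.
By \eqref{dual} with $\vartheta=\|a(\cdot)\|_\alpha$ and $\tau=\Omega/\tr\Omega$, there is a decomposition $\Omega=\sum_j\Omega_j$ with $\Omega_j\ge0$ and $\sum_j\|a(\Omega_j)\|_\alpha=\hat Q$.
Let $L_n$ be admissible on $n$ copies. Testing it on the tensor products of the $\Omega_j$ and applying H\"older's inequality, we find
\[
\hat Q^n\le\tr\Omega^{\otimes n}L_n\le\hat Q^{n/\alpha'}\,\big\|(\rho_E^{\otimes n})^{\frac1{2\alpha}}L_n(\rho_E^{\otimes n})^{\frac1{2\alpha}}\big\|_\alpha .
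\]
Therefore $\hat Q_n\ge\hat Q^n$.
\end{proof}

\begin{lemma}\label{L-one}
Every C-Q state satisfies $Q\le\hat Q\le(2r)^\alpha Q$, where $r=\lfloor\log_2N\rfloor+1$.
\end{lemma}
\begin{proof}
For any decomposition of $\rho_E$, admissibility and fact (ii) give
\begin{equation}\label{chain}
\sum_jw_j\|a(\omega_j)\|_\alpha^\alpha\le\sum_jw_j(\tr\omega_jL_*)^\alpha\le\hat Q .
\end{equation}
This is the first inequality.

By \eqref{dual}, there is a $G$ with $\tr\rho_EG=Q$ and $\|a(\psi)\|_\alpha^\alpha\le\<\psi|G|\psi\>$ for all unit vectors $\psi$. In particular, $G^{1/\alpha}\ge I/N>2^{-r}I$.
Let $P_0$ be the spectral projector of $G^{1/\alpha}$ for $(1/2,\infty)$, and let $P_i$ be that for $(2^{-i-1},2^{-i}]$, where $1\le i<r$.
A unit vector $\psi$ in the range of $P_i$ satisfies
\[
\|a(\psi)\|_\alpha\le\min\{1,\<\psi|G|\psi\>^{1/\alpha}\}\le2^{-i}\le2\<\psi|G^{1/\alpha}|\psi\>.
\]
For arbitrary $\psi$, the pinching inequality $|\psi\>\<\psi|\le r\sum_iP_i|\psi\>\<\psi|P_i$ then gives
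\[
\|a(\psi)\|_\alpha\le r\sum_i\|a(P_i\psi)\|_\alpha\le2r\<\psi|G^{1/\alpha}|\psi\>.
\]
So $2rG^{1/\alpha}$ is admissible, and fact (iii) yields $\hat Q\le(2r)^\alpha Q$.
\end{proof}

Applying Lemma~\ref{L-one} to $n$ copies and using Lemma~\ref{L-mult} proves \eqref{T2a}.

\emph{The limit $\alpha\downarrow1$.}
Lemma~\ref{L-one} and Jensen's inequality give $\hat H_\alpha\le H_\alpha^\acc\le H_1^\acc$.
Applying \eqref{dual} to minus the Shannon entropy $H(a(\omega))$, we obtain a Hermitian operator $G_1$ with
\begin{equation}\label{G1}
\tr\rho_EG_1=H_1^\acc,\qquad D_1(\psi):=H(a(\psi))-\<\psi|G_1|\psi\>\ge0\quad\text{for unit }\psi .
\end{equation}
Let $D_2(\psi)$ be the variance of $-\ln a_x(\psi)$ under $a(\psi)$ minus the variance of $G_1$ in the state $\psi$. With $t=1-1/\alpha$, Taylor expansion of the two cumulant generating functions gives
\begin{equation}\label{taylor}
\ln\frac{\|a(\psi)\|_\alpha}{\<\psi|e^{-tG_1}|\psi\>}=-tD_1(\psi)+\frac{t^2}2D_2(\psi)+O(t^3).
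\end{equation}
The remainder is uniform in $\psi$, because $\sum_xa_x|\ln a_x|^k$ is bounded for $k\le3$ and $\sum_xa_x^\alpha\ge1/N$ for $\alpha\le2$.
Thus $e^{Ct^2}e^{-tG_1}$ is admissible for a constant $C$ and all small $t$. By fact (iii), $\hat Q\le e^{\alpha Ct^2}\tr\rho_Ee^{-(\alpha-1)G_1}$, so $\hat H_\alpha\ge H_1^\acc-O(t)$.

\emph{Strict inequality.}
If $\rho_A$ has full rank, we may choose the purification so that $\rho_E=\rho_A^T$ and $\Pi_x=|x\>\<x|$.
Suppose $Q=\hat Q$, and let $\{w_j,\psi_j\}$ be a pure-state decomposition attaining $Q$. Both inequalities in \eqref{chain} are then equalities.
The first shows that $\<\psi_j|L_*|\psi_j\>=\|a(\psi_j)\|_\alpha\le1$. By fact (ii), the second shows that $L_*$ commutes with $\rho_E$. Hence
\[
\sum_jw_j\<\psi_j|L_*|\psi_j\>^\alpha=\hat Q=\tr\rho_EL_*^\alpha=\sum_jw_j\<\psi_j|L_*^\alpha|\psi_j\>.
\]
By strict convexity, each $\psi_j$ is an eigenvector of $L_*$. These vectors span $\cH_E$, so $L_*\le I$.
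On the other hand, admissibility requires $\<x|L_*|x\>\ge1$ for all $x$. Therefore $L_*=I$ and $Q=1$.
Every $\psi_j$ is then a basis vector up to a phase, so $\rho_A$ is incoherent.\hfill$\Box$

\section{Proof of Theorem~\ref{T3}}\label{A-T3}

Let $K_n=\lceil e^{nR}\rceil$. For $s\in[0,1]$, the inequality $\min\{1,y\}\le y^s$ and \eqref{T2a} give $\Gamma_{K_n}\le K_n^se^{-n\zeta(s)}$ on $n$ copies. By Corollary~\ref{C1},
\begin{equation}
\min_{f_n}I'_\acc(f_n)\le\rE_{F_n}I'_\acc(F_n)\le O(n^5)\,e^{-n\cE(R)}.
\end{equation}
The opposite bounds rest on the following attack, which does not depend on the hash function.

\begin{lemma}\label{L-tail}
For $R'\ge\Rc$ and $\epsilon>0$, there are POVMs on $\cH_E^{\otimes n}$ for which
\[
\liminf_{n\to\infty}\frac1n\ln\rP\{-\ln p_J(X^n)\le n(R'+3\epsilon)\}\ge-\cE(R')-\epsilon .
\]
\end{lemma}
\begin{proof}
By concavity, $\zeta(s)-sR'$ attains its maximum over $s\ge0$ at some $s_*\in[0,1]$, and this maximum is $\cE(R')$.
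On $m$ copies, the function $Q_{1+s}(\sM)e^{smR'}$ is continuous and convex in $s\in[0,2]$. It is affine under a random choice between two POVMs, when the choice is recorded in the outcome.
The minimax theorem \cite{Fan} and \eqref{T2a} therefore give
\[
\sup_\sM\min_{s\in[0,2]}Q_{1+s}(\sM)e^{smR'}=\min_{s\in[0,2]}\sup_\sM Q_{1+s}(\sM)e^{smR'}\ge\frac{e^{-m\cE(R')}}{(2+2m\log_2N)^3}.
\]
So we can fix $m$ and $\sM$ such that the convex function $\chi(s)=\frac1m\ln Q_{1+s}(\sM)+sR'$ is at least $-\cE(R')-\epsilon$ on $[0,2]$.
By \eqref{T2a}, $\chi(s_*)\le-\cE(R')$, so the slope of $\chi$ on $[2,\infty)$ is at least $-\epsilon$. Consequently,
\begin{equation}\label{chi}
\inf_{s\ge0}[\chi(s)+\epsilon s]\ge-\cE(R')-\epsilon .
\end{equation}

Let Eve apply $\sM$ to each of $k=\lfloor n/m\rfloor$ blocks and ignore the remaining copies. Up to a bounded term, $-\ln p_J(X^n)$ is a sum of $k$ i.i.d.\ finitely valued variables $Z_i$ with $\rE e^{-sZ_i}=Q_{1+s}(\sM)$.
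Cram\'er's theorem states that, for $y<y'$,
\[
\liminf_{k\to\infty}\frac1k\ln\rP\Big\{\sum_iZ_i<ky'\Big\}\ge\inf_{s\ge0}\ln\rE e^{s(y-Z_1)}.
\]
Taking $y=m(R'+\epsilon)$ and $y'=m(R'+2\epsilon)$ and using \eqref{chi} completes the proof.
\end{proof}

Suppose $R>\Rc$, and choose $R'\ge\Rc$ and $\epsilon$ with $R'+3\epsilon<R$.
For large $n$, the event in Lemma~\ref{L-tail} implies $K_np_J(X^n)\ge4$. By \eqref{cl1}, every $f_n$ then has $I'_\acc(f_n)\ge e^{-n(\cE(R')+\epsilon)-o(n)}$.
Letting $\epsilon\downarrow0$ and $R'\uparrow R$ proves \eqref{T3a} and \eqref{T3b}.

Suppose $R\le\Rc$, and take $R'=\Rc$. Lemma~\ref{L-tail} gives
\[
\Gamma_{K_n}\ge e^{-n(\cE(\Rc)+\Rc-R+4\epsilon)-o(n)}.
\]
Since $\cE(\Rc)=\zeta(1)-\Rc$ and $\zeta(1)-R\le\cE(R)$, the first inequality in \eqref{swap} proves \eqref{T3a}.

Finally, concavity gives $\Rc\le\zeta(1)=\hat H_2$. On $n$ copies we have $Q_2(\sM)\le\sum_jw_j\max_xp_j(x)\le g^n$, so $0\le H_{\min}\le\hat H_2$ by \eqref{T2a}.\hfill$\Box$

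\section{Proof of Theorem~\ref{T4}}\label{A-T4}

We use the notation of Appendix~\ref{A-T2}, with $\Pi_x=|x\>\<x|$, and write $\CF=\CF(\rho_A)>0$.

\emph{Step 1: the variance.}
A unit vector with $D_1(\psi)=0$ minimizes the continuously differentiable function $D_1$ on the unit sphere. The Lagrange condition reads $-(\ln|\psi_x|^2+1)\psi_x-(G_1\psi)_x=\nu\psi_x$. Taking the inner product with $\psi$ gives $\nu=-1$, so
\begin{equation}\label{EL}
(G_1\psi)_x=-\psi_x\ln|\psi_x|^2,\qquad\<\psi|G_1^2|\psi\>=\sum_x|\psi_x|^2\ln^2|\psi_x|^2 .
\end{equation}
Hence $D_2(\psi)=0$ whenever $D_1(\psi)=0$.

By \eqref{G1}, all members of an optimal pure-state decomposition have $D_1=0$. Averaging \eqref{EL} over them gives $V=\tr\rho_EG_1^2-\CF^2$, which does not depend on the decomposition.
If $V=0$, then $G_1=\CF I$, because $\rho_E>0$. This is impossible, since \eqref{G1} gives $\<x|G_1|x\>\le0$.

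\emph{Step 2: a tail bound for all collective measurements.}
For $\epsilon>0$, the function $D_1$ is bounded away from zero on the compact set $\{D_2\ge\epsilon\}$. So for small $t$ the right side of \eqref{taylor} is at most $\epsilon t^2$ for all $\psi$.
Thus $e^{\epsilon(t)t^2}e^{-tG_1}$ is admissible for some function $\epsilon(t)\to0$, and by Lemma~\ref{L-mult} so are its tensor powers.

Fix $y\in\mathbb R$ and $\delta>0$, and let $\beta_n=n\CF+y\sqrt n+o(\sqrt n)$.
Let $P$ be the spectral projector of $\sum_{i=1}^nG_1^{(i)}$ for $[\beta_n+\delta\sqrt n,\infty)$, where $G_1^{(i)}$ acts on the $i$th copy.
For $\mathcal T\subset\cX^n$ with $|\mathcal T|\le e^{\beta_n}$, put $\Pi_{\mathcal T}=\sum_{x\in\mathcal T}|x\>\<x|$.
For a unit vector $\psi$ in the range of $P$, H\"older's inequality and admissibility give
\[
\<\psi|\Pi_{\mathcal T}|\psi\>\le|\mathcal T|^t\|a(\psi)\|_\alpha\le\exp\big[-t\delta\sqrt n+n\epsilon(t)t^2\big].
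\]
Taking $t=T/\sqrt n$ with an arbitrarily large constant $T$ shows that $\epsilon_n:=\max_{\mathcal T}\|\Pi_{\mathcal T}P\|\to0$.
Writing $\Pi_{\mathcal T}=(I-P)\Pi_{\mathcal T}(I-P)+P\Pi_{\mathcal T}+(I-P)\Pi_{\mathcal T}P$, we get $\Pi_{\mathcal T}\le I-P+2\epsilon_nI$.

Given any POVM, apply this to the sets $\mathcal T_j=\{x:p_j(x)\ge e^{-\beta_n}\}$:
\begin{equation}\label{clt}
\rP\{p_J(X^n)\ge e^{-\beta_n}\}=\sum_jw_j\tr\omega_j\Pi_{\mathcal T_j}\le\tr\rho_E^{\otimes n}(I-P)+2\epsilon_n .
\end{equation}
The right side does not depend on the POVM. By Step~1 and the central limit theorem, it tends to $\Phi((y+\delta)/\sqrt V)$.

\emph{Step 3: achievability.}
Let $\Phi(y/\sqrt V)<\varepsilon$, $K=\lceil\exp(n\CF+y\sqrt n)\rceil$, and $K'=n^6K$.
We have $\Gamma_{K'}(\sM)\le\rP\{p_J(X^n)\ge1/(nK')\}+1/n$. Since $\delta$ is arbitrary, \eqref{clt} gives $\limsup_n\Gamma_{K'}\le\Phi(y/\sqrt V)$.
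Moreover, $g<1$ because $\CF>0$, and $\rE\kappa_F=O(n^5)$. So the expectation of the last term in \eqref{T1b}, applied to $n$ copies, tends to zero.
For large $n$, some $f$ therefore has $\frac12d_\acc(f)\le\varepsilon$.

\emph{Step 4: converse.}
Let $\Phi(y/\sqrt V)>\varepsilon$ and $\ln K\ge n\CF+y\sqrt n$, and let Eve apply an optimal rank-one POVM to each copy.
The second bound in \eqref{cl1} with $\lambda=n$ and the central limit theorem give $\frac12d_\acc(f)\ge\Phi(y/\sqrt V)-o(1)$, uniformly in $K$ and $f$.\hfill$\Box$

\section{Proof of Theorem~\ref{T5}}\label{A-T5}

Let $\pi$ be the i.i.d.\ distribution on $\mathbb F_2^n$ whose bits equal $1$ with probability $(1-c)/2$. Its entropy is $n(\ln2-\Cr)$.
Alice's outcome $x$ is uniform. For a suitable purification, Eve's state given $x$ is $\sum_z(-1)^{x\cdot z}\sqrt{\pi(z)}\,|z\>$.

An additive constant only relabels the outputs, so let $f(x)=Bx$ for a $k\times n$ matrix $B$. If $B$ is not surjective, then $d_\acc(f)\ge1$. So assume that its row space $\mathcal C$ has dimension $k$, in which case $f(X^n)$ is uniform.
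Averaging over the solutions of $Bx=y$ removes exactly the matrix entries $(z,z')$ with $z+z'\notin\mathcal C$. Hence Eve's state given $y$ is
\[
\bigoplus_{\mathcal U\in\mathbb F_2^n/\mathcal C}\pi(\mathcal U)\,|v_{\mathcal U,y}\>\<v_{\mathcal U,y}|,\qquad
|v_{\mathcal U,y}\>=\sum_{z\in\mathcal U}\pm\sqrt{\pi(z|\mathcal U)}\,|z\>,
\]
with signs depending on $y$ and $z$. Her average state is $\sum_z\pi(z)|z\>\<z|$.
The operator $\Delta_{\mathcal U,y}=|v_{\mathcal U,y}\>\<v_{\mathcal U,y}|-\sum_{z\in\mathcal U}\pi(z|\mathcal U)|z\>\<z|$ is traceless, and
\[
\|\Delta_{\mathcal U,y}\|_2=\Big(1-\sum_z\pi(z|\mathcal U)^2\Big)^{1/2}\ge1-\max_z\pi(z|\mathcal U).
\]

Eve first measures the coset $\mathcal U$, which requires knowing $B$. Within that block she applies the POVM $|\xi\>\<\xi|\,\rP(d\xi)$, where $\xi$ is a standard complex Gaussian vector. Finite coarse-grainings approximate its value of $d_1$ arbitrarily well.
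We bound that value by the fourth-moment method of \cite{AE}. If $\lambda_i$ are the eigenvalues of a traceless $\Delta$, then $Z=\<\xi|\Delta|\xi\>$ equals $\sum_i\lambda_i(e_i-1)$ with independent standard exponential variables $e_i$.
Thus $\rE Z^2=\|\Delta\|_2^2$ and $\rE Z^4=3\|\Delta\|_2^4+6\sum_i\lambda_i^4\le9\|\Delta\|_2^4$. H\"older's inequality gives $\rE|Z|\ge\|\Delta\|_2/3$. Therefore
\[
d_\acc(f)\ge2^{-k}\sum_{y,\mathcal U}\pi(\mathcal U)\frac{\|\Delta_{\mathcal U,y}\|_2}3\ge\frac13\Big(1-\sum_{\mathcal U}\max_{z\in\mathcal U}\pi(z)\Big).
\]
The last sum is the $\pi$-probability of a set of $2^{n-k}$ strings. By assumption, the growth rate of this number is below the entropy rate of $\pi$, so the sum tends to zero.\hfill$\Box$

\section{Two examples}\label{A-ex}

\emph{The term $g$ in \eqref{T1a} is needed.}
Let $d$ be prime, let $P_x$ be the $N=d(d+1)$ projectors of a complete set of mutually unbiased bases, and put $\rho_x=P_x/N$. Then $g=1/(d+1)$.
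The identity $\sum_x(\tr\omega P_x)^2=1+\tr\omega^2$ gives $\Gamma_2\le4g^2$.
For $K=2$, we have $d_\acc(F)=\|Z\|_1/N$, where $Z=\sum_x\pm P_x$ has independent uniform signs.
From $\rE\tr Z^2=d(d+1)$ and $\rE\tr Z^4\le3d(d+1)^2$, H\"older's inequality gives $\rE\,d_\acc(F)\ge\sqrt{g/3}$. By Pinsker's inequality, $\rE I'_\acc(F)\ge g/6$.

\emph{Derivation of \eqref{closed}.}
A qubit state $\omega$ with first Bloch coordinate $c'$ has $\|a(\omega)\|_2^2\le1-c'^2/2$. By concavity, $Q\le1-c^2/2$, and the two pure states with Bloch vectors $(c,0,\pm\sqrt{1-c^2})$ attain this value.

By convexity and bit-flip symmetry, we may take $L=\ell_+|+\>\<+|+\ell_-|-\>\<-|$ in \eqref{Qhat}.
Put $y_\pm=|\<\pm|\psi\>|^2$ and maximize over the relative phase. Admissibility then becomes
\[
y_+^2+6y_+y_-+y_-^2\le2(\ell_+y_++\ell_-y_-)^2\quad\text{for all }y_\pm\ge0 .
\]
This holds exactly when $\sqrt2\,\ell_\pm=\cosh\theta_\pm$ with $\theta_\pm\ge0$ and $\cosh(\theta_++\theta_-)\ge3$, that is, $\cosh(2\theta_++2\theta_-)\ge17$.
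With $\lambda_\pm=(1\pm c)/2$, we obtain
\[
4\hat Q-1=\min(\lambda_+\cosh2\theta_++\lambda_-\cosh2\theta_-)=\sqrt{\lambda_+^2+\lambda_-^2+34\lambda_+\lambda_-}=\sqrt{9-8c^2}.
\]

\section{Relation with earlier work}\label{A-rel}

Besides \cite{HZ}, the closest work is Winter's study of weak locking \cite{Winter}, which uses essentially the criterion $d_\acc$.
His protocol hides the seed of an extractor from Eve, so that her measurement cannot depend on it. It achieves the rate $\min_\psi H(a(\psi))$, and it reaches $H_1^\acc$ under an additivity conjecture for a related R\'enyi quantity.
For the first-order rate alone, his method suffices once an entropy bound for collective measurements is available. Theorem~\ref{T1} treats a fully public function and preserves the exact exponent.
K\"onig and Terhal \cite{KT} compared quantum and classical adversaries for a single output bit, whereas Corollary~\ref{C1} concerns long outputs.

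For commuting $\rho_x$, Theorem~\ref{T3} reduces to the classical exponent of \cite{H11,HT}. Its composable counterpart \cite{LYH} involves the sandwiched conditional entropy and vanishes above $H(X|E)$.
The classical and composable counterparts of Theorem~\ref{T4} are in \cite{WH} and \cite{TH,HFW}.
The measured conditional entropies of \cite{YYC,RT} differ from $H_\alpha^\acc$, because there the measurement acts jointly on $X$ and $E$.

Several of our tools have precedents.
Step~2 of Appendix~\ref{A-T1} is the Ahlswede--Winter method \cite{AW}. Splitting a vector into layers by magnitude is common in work on restricted isometries \cite{HR}. The principle that a quantum state has a description whose length is logarithmic in the dimension, for the purpose of predicting measurements, appears in \cite{Aaronson}.
The first half of Lemma~\ref{L-mult} is the tensorization argument known from hypercontractivity \cite{Beckner} and from entanglement-breaking maps \cite{King}. The second half follows the duality approach to additivity in \cite{BFT}.
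The operator $G_1$ plays the role of a tradeoff function in entropy accumulation \cite{DFR}, and the estimate of $\|\Pi_{\mathcal T}P\|$ is the usual hypercontractive bound for small sets.

\end{document}
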